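# An $O(\sqrt{s}\log g)$ Approximation Algorithm for Requirement Cut with Slack $s$

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *requirement cut* problem we are given an undirected graph with edge costs and $g$ groups of vertices $X_1,\dots,X_g$ with requirements $r_i\le |X_i|$. We seek a cheapest set of edges after whose removal each $X_i$ meets at least $r_i$ components. Let $k$ be the number of terminals and $t$ the largest group size, and call $s=2+\max_i(|X_i|-r_i)\le t$ the *slack* of the instance.

We give a randomized $O(\sqrt{s}\log g)$ approximation algorithm, based on semidefinite programming. It improves the $O(t\log g)$ guarantee of Nagarajan and Ravi quadratically in the group size. The ratio is also $O(\sqrt{s\log k\log g})$. This beats the general $O(\log k\log g)$ guarantee when $s=o(\log k\log g)$; for larger slack we obtain no improvement.

We also show that the standard LP has integrality gap $\Omega(s\log g)$ for $s$ up to $\Theta(\log g)$. At the top of this range the LP gap is $\Omega(\log^2 g)$, while our ratio is $O(\log^{3/2}g)$. Finally, using a sparsest cut gap from a recent preprint, we show that for our relaxation the factor $\sqrt s$ is optimal up to $O(\log^3 s)$, for infinitely many $s$.

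## 1 Introduction

Many graph partitioning problems ask for a cheap set of edges that separates given terminals. When the input names the pairs to be separated, logarithmic approximations have long been known. When the algorithm must also choose which terminals to separate, the known guarantees lose a further factor. This paper reduces that factor when the amount of choice is moderate. Throughout, $n$ is the number of vertices, $k=|\bigcup_i X_i|$ and $t=\max_i|X_i|$.

**Multicut:** Here each of $g$ given pairs must be separated. Garg, Vazirani and Yannakakis [9] obtained an $O(\log g)$ approximation by LP rounding, and showed that the LP has a matching gap on expanders.

**Multi-multiway cut:** Each of $g$ groups must be split into singletons. Avidor and Langberg [4] showed that the ratio $O(\log g)$ persists, however large the groups are.

**Steiner multicut:** Each group must be split into at least two pieces, and the choice of pieces is free. Klein, Plotkin, Rao and Tardos [11] gave an $O(\log^3 gt)$ approximation.

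**Requirement cut:** Nagarajan and Ravi [13] introduced this common generalization. The input is a graph $G=(V,E)$ with costs $c_e\ge0$, and each group $X_i$ must be split into at least $r_i$ pieces. Their main theorem is an $O(\log n\log(gR))$ approximation, where $R=\max_i r_i$. They also gave an $O(t\log g)$ approximation, and showed $\Omega(\log g)$ hardness on stars.

Gupta, Nagarajan and Ravi [10] improved the general guarantee to $O(\log k\log g)$. Schwartz and Zats [15] used a configuration relaxation to obtain $O(t\log(\sum_i r_i)\sqrt{\log k}\log\log k)$. Mallek and Simonov [12] obtained logarithmic ratios on some sparse graph classes.

Groups with $r_i\le1$ impose no constraint, so we discard them. We measure the freedom left to a solution by the **slack**
$$s=2+\max_i\,(|X_i|-r_i).$$
We always have $s\le t$, and $s$ can be small even when the groups are large. The table compares the guarantees.

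| Cut problem | Slack | Earlier ratio | This paper |
|---|---|---|---|
| Multicut | $2$ | $O(\log g)$ [9] | $O(\log g)$ |
| Multi-multiway cut | $2$ | $O(\log g)$ [4] | $O(\log g)$ |
| Steiner multicut | $t$ | $O(\min\{t,\log k\}\log g)$ [10, 13] | $O(\sqrt t\log g)$ |
| Requirement cut | $s\le t$ | $O(\min\{t,\log k\}\log g)$ [10, 13] | $O(\sqrt s\log g)$ |

### 1.1 Our Results and Paper Outline

Our main result (Theorem 1, Section 2) is a randomized algorithm for requirement cut on general graphs with approximation ratio
$$O\Big(\sqrt{s\cdot\log g\cdot\log\min\{k,g\}}\Big).$$
It runs in expected polynomial time for all group sizes and requirements. The ratio is asymptotically smaller than $t\log g$ whenever $t$ is unbounded. It is smaller than $\log k\log g$ whenever $s=o(\log k\log g)$. We do not improve the worst case over instances of unrestricted slack.

The tree-based algorithms pay for $\Theta(\log g)$ repetitions of a rounding step in order to satisfy all groups. We instead exploit the independence between the different ways of splitting one group. Our relaxation forces the vectors of each group to be far from low-dimensional subspaces (Section 2.2). We replace them by nearby vectors that depend on the SDP metric in a Lipschitz way (Section 2.3). A Gaussian partition then fails on a group with probability $e^{-L}$ at a cost proportional to $\sqrt L$ (Section 2.4).

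The Lipschitz step is a form of the single-scale embedding that comes from the work of Arora, Rao and Vazirani [3]; see [2, 5, 7]. We need the embedding to stay close to the original vectors, and we give a short direct proof. The partition combines ball carving [6] with a Gaussian projection, as in Andoni and Indyk [1]. Orthogonality constraints, and thinning by independent halvings, appear in work on unique games [8]. The LP and the use of residual requirements come from [13].

Section 3 gives two lower bounds.

- The LP of [13] has gap $\Omega(s\log g)$ for $2\le s\le\log_2 n$, on instances where $g$ is polynomial in $n$ (Theorem 2). So our guarantee cannot be proved against that LP.
- A gap $\gamma>4$ for the uniform sparsest cut SDP on $N$ vertices yields a gap $\Omega(\gamma\log g)$ for our SDP, with $s=\Theta(\log N)$ (Theorem 3). With the instances of the preprint [14], this is $\Omega(\sqrt s\log g/\log^3 s)$ for infinitely many $s$.

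Logarithms inside $O(\cdot)$ are taken to be at least 1. As is customary, we treat convex programs as solved exactly and continuous random variables as sampled exactly. Exponentially small errors affect only the constants.

## 2 SDP based algorithm

Let $OPT$ be the optimal cost. The *parts* of a group in a graph are its nonempty intersections with the connected components. Its *residual requirement* is its requirement minus its number of parts, or 0 if this is negative. We first reduce all groups to size $O(s)$. We then work in phases, each of which lowers the largest residual requirement by a constant factor.

### 2.1 From small slack to small groups

The following is the relaxation of [13]. It can be solved in polynomial time, and its value is at most $OPT$.
$$
(LP)\qquad
\begin{array}{ll}
\min\ \sum_{uv\in E}c_{uv}\,d(u,v) & \\
d(T)\ge r_i-1 & \text{for each } i \text{ and each spanning tree } T \text{ of the complete graph on } X_i\\
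d \text{ is a metric on } V,\ \ d\le 1 &
\end{array}
$$
Metrics may assign distance zero to distinct points.

We use the following known rounding result. Suppose that $Y_1,\dots,Y_g$ are sets of terminals, and that in a metric $d'$ any two vertices of the same $Y_i$ are at distance at least 1. Then in polynomial time one can split every $Y_i$ into singletons at cost $O(\log\min\{k,g\})\sum_{uv}c_{uv}d'(u,v)$. The factor $\log g$ is from [4]. The factor $\log k$ follows by applying [9] to the at most $k^2$ pairs.

The next claim adapts the argument for small groups in [13].

**Claim 1** *By deleting edges of cost $O(\log\min\{k,g\})\cdot OPT$, we can reduce in polynomial time to an instance whose groups have size at most $4s$. The optimum, the number of groups and the number of terminals do not increase.*

**Proof:** Let $d$ be optimal for $(LP)$, and take a minimum spanning tree on $X_i$. Its $|X_i|-1$ edges have length at most 1 each and at least $r_i-1$ in total. So at most $2(|X_i|-r_i)\le 2s$ of them are shorter than $1/2$. These short edges form a forest on $X_i$ with at least $|X_i|-2s$ components. Let $Y_i$ contain one vertex from each component. Since the tree is minimum, the vertices of $Y_i$ are pairwise at distance at least $1/2$.

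Apply the rounding result to $d'=\min\{1,2d\}$ and delete the resulting edges. Now $X_i$ has at least $|X_i|-2s$ parts, so at most $4s$ of its vertices lie in parts of size two or more. Remove the singleton parts from $X_i$, and lower $r_i$ by their number. An edge set is feasible for the new instance exactly when, together with the deleted edges, it is feasible for the old one. ■

### 2.2 A semidefinite relaxation

From now on, $t$ denotes a bound on the group size in the instance being solved. Fix a phase, and let $G=(V,E)$ be the current graph. The phase has an integer parameter $\rho\ge1$, and a group is *active* if its residual requirement is at least $\rho$.

Choose one *anchor* in each part of each active group $X_i$. Let $Z_i$ be the set of the other vertices of $X_i$, and for $z\in Z_i$ let $a_i(z)$ be the anchor of its part. The relaxation has a vector $x_u$ for each vertex, and a vector $y_{i,z}$ for each active group and each $z\in Z_i$. We write $d(u,v)=\|x_u-x_v\|^2$.
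$$
(SDP)\qquad
\begin{array}{ll}
\min\ \sum_{uv\in E}c_{uv}\,d(u,v) & \\
\|x_u\|=1,\qquad d(u,w)\le d(u,v)+d(v,w) & \forall u,v,w\in V\\
\langle y_{i,z},y_{i,z'}\rangle=0 & \forall i \text{ active},\ z\ne z'\in Z_i\\
\sum_{z\in Z_i}\|y_{i,z}\|^2\le\rho & \forall i\text{ active}\\
\sum_{z\in Z_i}\langle y_{i,z},\,x_z-x_{a_i(z)}\rangle\ge\rho & \forall i\text{ active}
\end{array}
$$

**Claim 2** *The value of $(SDP)$ is at most $2\cdot OPT$.*

**Proof:** Delete the edges of an optimal solution from the current graph. Assign orthonormal vectors to the resulting components, and let $x_u$ be the vector of the component of $u$. An active group now has at least $\rho$ parts containing no anchor. Choose one vertex $z$ from each of $\rho$ such parts and set $y_{i,z}=x_z$. Set the other $y_{i,z}$ to zero. All constraints hold, and $d(u,v)$ is 2 across components and 0 within them. ■

Fix a feasible solution and an active group. Drop the index $i$, and put $w_z=x_z-x_{a(z)}$. For $\ell=1,2,4,\dots$ define
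$$
\omega(\ell)=\min_{\dim W\le 2(\ell-1)}\ \max_{z\in Z}\ \mathrm{dist}(w_z,W),
\qquad
\theta_\ell=\frac1{50}\sqrt{\frac{\rho}{\ell}}\Big(\frac{\ell}{t}\Big)^{1/8},
$$
where $W$ ranges over linear subspaces. Let $I$ be the set of powers of two with $\rho/1000<\ell\le t$.

**Lemma 1** *Every active group has $\omega(\ell)>\theta_\ell$ for some $\ell\in I$.*

**Proof:** Let $W_\ell$ attain $\omega(\ell)$, and let $U_\ell=W_1+W_2+W_4+\dots+W_\ell$. Let $\Pi_\ell$ be the projection onto the orthogonal complement of $U_\ell$ in $U_{2\ell}$. It has rank at most $4\ell$, and $\|\Pi_\ell w_z\|\le\omega(\ell)$. Since $U_1=\{0\}$ and $\omega(\ell)=0$ for $\ell>t$, we have $w_z=\sum_{\ell\le t}\Pi_\ell w_z$.

The nonzero vectors $y_z$ normalize to an orthonormal system $\hat y_z$, so $\sum_z\|\Pi_\ell\hat y_z\|^2\le4\ell$. By the Cauchy–Schwarz inequality,
$$\sum_z\langle y_z,\Pi_\ell w_z\rangle\le\omega(\ell)\sum_z\|y_z\|\,\|\Pi_\ell\hat y_z\|\le\omega(\ell)\sqrt{\rho}\cdot2\sqrt\ell .$$
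Summing over $\ell$ and using the last constraint of $(SDP)$ gives
$$\sqrt\rho\le\sum_{\ell\le t}2\sqrt\ell\,\omega(\ell). \tag{1}$$

As $\omega(\ell)\le2$, the terms with $\ell\le\rho/1000$ contribute at most $4(2+\sqrt2)\sqrt{\rho/1000}<\sqrt\rho/2$. If the lemma failed, the remaining terms would contribute at most $\frac{\sqrt\rho}{25}(1-2^{-1/8})^{-1}<\sqrt\rho/2$. This contradicts (1). ■

### 2.3 Smoothing the vectors

A geometric partition cuts an edge with probability proportional to its Euclidean length $\sqrt{d(u,v)}$, but the SDP pays only $d(u,v)$. The next lemma removes this mismatch. Its proof uses the stability of entropy-regularized minimizers, a standard tool in online learning.

**Lemma 2** *Suppose that $d(u,v)=\|x_u-x_v\|^2$ satisfies the triangle inequality on $V$. Let $K\subseteq V$ have $k\ge2$ elements, and let $\delta>0$. In polynomial time we can find vectors $\psi_u$ $(u\in V)$, in the same space as the $x_u$, such that:*

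1. *$\|\psi_z-x_z\|\le\delta$ for all $z\in K$;*
2. *$\|\psi_u-\psi_v\|\le\frac{\sqrt{\ln k}}{\delta}\,d(u,v)$ for all $u,v\in V$.*

**Proof:** Let $\epsilon=\delta^2/\ln k$, and let $H$ denote entropy with natural logarithms. For $u\in V$, let $\mu_u$ be the probability distribution on $K$ that minimizes the strictly convex function
$$F_u(\mu)=\Big\|\sum_{z\in K}\mu(z)x_z-x_u\Big\|^2-\epsilon H(\mu).$$
Set $\psi_u=\sum_z\mu_u(z)x_z$. If $u\in K$, the point mass at $u$ has value 0. Hence $\|\psi_u-x_u\|^2\le\epsilon H(\mu_u)\le\delta^2$, which is the first property.

Entropy has infinite slope at the boundary of the simplex, so $\mu_u$ has full support. Optimality therefore implies that
$$2\langle\psi_u-x_u,x_z\rangle+\epsilon\ln\mu_u(z)$$
does not depend on $z\in K$. Subtract the same expression for $v$, multiply by $\nu(z)=\mu_u(z)-\mu_v(z)$, and sum over $z$. Since $\sum_z\nu(z)=0$, we get
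$$
2\|\psi_u-\psi_v\|^2+\epsilon\sum_z\nu(z)\ln\frac{\mu_u(z)}{\mu_v(z)}
=2\sum_z\nu(z)\langle x_u-x_v,x_z\rangle
=\sum_z\nu(z)\big(d(v,z)-d(u,z)\big).
$$
By the triangle inequality, the right side is at most $d(u,v)\|\nu\|_1$. The sum on the left equals the sum of the two relative entropies between $\mu_u$ and $\mu_v$. By Pinsker's inequality it is at least $\|\nu\|_1^2$. Thus
$$2\|\psi_u-\psi_v\|^2\le d(u,v)\|\nu\|_1-\epsilon\|\nu\|_1^2\le\frac{d(u,v)^2}{4\epsilon},$$
which gives the second property. ■

### 2.4 Partitioning the smoothed vectors

We use the ball carving of Charikar et al., and include a proof for completeness.

**Lemma 3 ([6])** *Given finitely many points in $\mathbb R^q$ and $D>0$, we can sample in expected polynomial time a partition into clusters of diameter at most $D$. Two points at distance $\lambda$ are separated with probability at most $4\sqrt q\,\lambda/D$.*

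**Proof:** Put a ball of radius $D/2$ around each point. Draw independent uniform centers from the union of these balls, and assign each point to the first center that falls in its ball. To draw a center, pick a uniform point of a random ball, and accept it with probability one over the number of balls containing it.

Two points with balls $B,B'$ are separated with probability at most $2\,\mathrm{vol}(B\setminus B')/\mathrm{vol}(B)$. Every line parallel to the segment between them meets $B\setminus B'$ in length at most $\lambda$. The volume of the unit ball in dimension $q-1$ is at most $\sqrt q$ times that in dimension $q$. So $\mathrm{vol}(B\setminus B')/\mathrm{vol}(B)\le2\sqrt q\,\lambda/D$. ■

Consider a list of vertex pairs $(z_1,a_1),\dots,(z_\ell,a_\ell)$, and let $E_p$ be the span of the vectors $\psi_{z_{p'}},\psi_{a_{p'}}$ with $p'<p$. The list is *$\sigma$-independent* if $\mathrm{dist}(\psi_{z_p}-\psi_{a_p},E_p)\ge\sigma$ for every $p$.

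A partition of $V$ *gains $m$* on the list if there is a set $M$ of $m$ indices with two properties:

- $z_p$ is separated from $a_p$ for each $p\in M$;
- $z_p$ is separated from $z_{p'}$ for all distinct $p,p'\in M$ with $a_p=a_{p'}$.

**Lemma 4** *Suppose we are given vectors $\psi_u$, reals $\sigma>0$ and $L\ge1$, and integers $\ell\ge1$ and $1\le m\le\lceil\ell/2\rceil$. In expected time polynomial in the input size, $\ell$ and $L$, we can sample a partition of $V$ such that:*

1. *any $u,v$ are separated with probability $O\Big(\sqrt{\frac{(L+m)\ln(2m)}{\ell}}\Big)\cdot\frac{\|\psi_u-\psi_v\|}{\sigma}$;*
2. *on each fixed $\sigma$-independent list of length $\ell$, the partition gains $m$ with probability at least $1-e^{-L}$.*

**Proof:** Scale so that $\sigma=1$. We choose integers $q\ge1$ and $b\ge0$ at the end. Draw independent standard Gaussian matrices $\Gamma$ and $\Gamma'$, with $q$ and $b$ rows, and independent uniform shifts $\zeta_1,\dots,\zeta_b\in[0,1)$.

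Cluster the points $\Gamma\psi_u$ by Lemma 3 with $D=\sqrt q/5$. Say that $u$ passes test $h$ if the fractional part of $2(\Gamma'\psi_u)_h+\zeta_h$ is less than $1/2$. Let $S$ be the set of vertices that pass all $b$ tests. The cells of our partition are $V\setminus S$ and the intersections of $S$ with the clusters.

*Separation probability.* Let $\lambda=\|\psi_u-\psi_v\|$. The tests are independent, and a given vertex passes each with probability $1/2$. One test distinguishes $u$ from $v$ with probability at most $4\lambda$. So exactly one of $u,v$ lies in $S$ with probability at most $8b2^{-b}\lambda$.

The clustering is independent of $S$. It separates $u$ and $v$ with probability at most $20\,E\|\Gamma(\psi_u-\psi_v)\|\le20\sqrt q\,\lambda$. In total, $u$ and $v$ are separated with probability at most
$$2^{-b}(8b+20\sqrt q)\,\lambda. \tag{2}$$

*Gain.* Fix a 1-independent list and put $f_p=\psi_{z_p}-\psi_{a_p}$. At least one of $\psi_{z_p},\psi_{a_p}$ is at distance at least $1/2$ from $E_p$. Let $v_p=z_p$ if this holds for $\psi_{z_p}$, and let $v_p=a_p$ otherwise. Note that $v_p=z_p$ whenever $a_p$ occurs earlier in the list.

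Start with $M=\emptyset$ and scan $p=1,\dots,\ell$, stopping if $|M|$ reaches $m$. Add $p$ to $M$ if both of the following hold:

- (a) $\Gamma f_p$ is at distance more than $D$ from the origin and from every $\Gamma f_{p'}$ with $p'\in M$;
- (b) $v_p\in S$.

Two vertices lie in different cells if they are in different clusters and at least one of them is in $S$. For $p\in M$, this applies to $z_p$ and $a_p$. It also applies to $z_{p'}$ and $z_p$ when $p'<p$ are in $M$ and $a_{p'}=a_p$, since then $f_p-f_{p'}=\psi_{z_p}-\psi_{z_{p'}}$ and $v_p=z_p$. So the partition gains $|M|$.

At step $p$, condition on the shifts and on the restrictions of $\Gamma,\Gamma'$ to $E_p$. This determines all earlier steps. The vector $\Gamma f_p$ is then a spherical Gaussian with variance at least 1 in each coordinate. The unit ball of $\mathbb R^q$ has volume at most $(2\pi e/q)^{q/2}$. So $\Gamma f_p$ falls in any fixed ball of radius $D$ with probability at most
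$$(2\pi)^{-q/2}(2\pi e/q)^{q/2}D^q=(\sqrt e/5)^q\le e^{-q}.$$
Hence (a) fails with conditional probability at most $me^{-q}$.

The numbers $2(\Gamma'\psi_{v_p})_h$ are conditionally independent Gaussians of variance at least 1. Shifting such a variable by $1/2$ exchanges passing and failing, and changes its law by less than $1/5$ in total variation. So each test is passed with probability at least $1/3$. Thus (b) has conditional probability at least $3^{-b}$, independently of (a).

We now choose the parameters, in two cases.

- $\ell<16(L+m)$. Take $b=0$ and $q=\lceil\ln(4m)+2L/\ell\rceil$. Each step fails with conditional probability at most $e^{-2L/\ell}/4$. If the scan ends with $|M|<m$, then at least $\lceil\ell/2\rceil$ steps failed. This has probability at most $2^\ell(e^{-2L/\ell}/4)^{\ell/2}=e^{-L}$. Also $q=O((L+m)\ln(2m)/\ell)$, so (2) gives the first property.

- $\ell\ge16(L+m)$. Take $q=\lceil\ln(2m)\rceil$, and let $b$ be the largest integer with $3^{-b}\ell\ge16(L+m)$. Each step succeeds with conditional probability at least $3^{-b}/2$. We may therefore compare with a binomial variable of mean at least $8(L+m)$, and the Chernoff bound gives $Pr[|M|<m]\le e^{-L}$. Since $2>\sqrt3$, the bound (2) is $O(\sqrt q\,3^{-b/2})\lambda$. As $3^{-b}<48(L+m)/\ell$, the first property follows. ■

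### 2.5 SDP rounding for requirement cut

#### 2.5.1 One phase

Let $\rho^*\ge1$ be the largest residual requirement. Set $\rho=\lceil\rho^*/2\rceil$, $m=\lceil\rho/2000\rceil$ and $L=\ln(4g)$. Solve $(SDP)$, and do the following for each $\ell\in I$.

1. Apply Lemma 2, with $K$ the set of terminals and $\delta=\theta_\ell/4$.
2. Apply Lemma 4 to the resulting vectors, with $\sigma=\theta_\ell/2$. This is allowed because $\ell>\rho/1000$ implies $m\le\lceil\ell/2\rceil$.
3. Delete all edges between different cells.

**Lemma 5** *With probability at least $3/4$, every active group acquires at least $m$ new parts. Each edge $uv$ is deleted with probability*
$$O\Big(\sqrt{t\log k\log g}\cdot\sqrt{\ln(2\rho)/\rho}\Big)\cdot d(u,v).$$

**Proof:** Fix an active group. Take the value $\ell$ given by Lemma 1, and the vectors $\psi$ computed for this $\ell$. We build a list of $\ell$ pairs of the form $(z,a(z))$, one pair at a time.

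At step $p\le\ell$, the space $E_p$ has dimension at most $2(\ell-1)$. So some $w_z$ is at distance more than $\theta_\ell$ from it. Smoothing moves each terminal by at most $\theta_\ell/4$, so $\psi_z-\psi_{a(z)}$ is at distance at least $\theta_\ell/2$ from $E_p$. Append this pair. The resulting list is $\sigma$-independent, and does not depend on the random partition.

With probability at least $1-1/(4g)$, the partition gains $m$ on this list. If $m_a$ of the $m$ indices have anchor $a$, then the part of $a$ splits into at least $m_a+1$ parts. So the group acquires $m$ new parts. A union bound over the groups proves the first statement.

By Lemmas 2 and 4, the partition for $\ell$ separates $u$ and $v$ with probability at most $d(u,v)$ times
$$
O\Big(\sqrt{\frac{(L+m)\ln(2m)}{\ell}}\cdot\frac{\sqrt{\ln k}}{\theta_\ell^2}\Big)
=O\Big(\frac{\sqrt{(L+\rho)\ln(2\rho)\ln k}}{\rho}\cdot(\ell t)^{1/4}\Big).
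$$
Now use $L+\rho\le2L\rho$ and $\sum_{\ell\in I}(\ell t)^{1/4}=O(\sqrt t)$. ■

By Markov's inequality, with probability at least $1/2$ the rounding both makes this progress and costs at most four times the bound on its expectation. Both conditions can be checked. We repeat the rounding until they hold, and keep only the successful trial. By Claim 2, the phase costs
$$O\Big(\sqrt{t\log k\log g}\cdot\sqrt{\ln(2\rho)/\rho}\Big)\cdot OPT. \tag{3}$$

#### 2.5.2 Summing over the phases

An inactive group has residual requirement at most $\rho^*/2$. An active group acquires at least $\rho^*/4000$ new parts. So each phase multiplies $\rho^*$ by at most $1-1/4000$, and all requirements are met after $O(\log t)$ phases.

Read from the last phase to the first, the values $\rho^*$ are at least 1 and grow geometrically. Hence the factors $\sqrt{\ln(2\rho)/\rho}$ in (3) have a bounded sum. The total cost is $O(\sqrt{t\log k\log g})\cdot OPT$.

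Apply this to the instance produced by Claim 1, with $t=4s$. The cost of the reduction is absorbed, since $\log\min\{k,g\}\le\sqrt{\log k\log g}$. This gives the ratio $O(\sqrt{s\log k\log g})$.

The reduced instance has at most $4gs$ terminals, so for $s\le g$ the ratio is also $O(\sqrt s\log g)$. For $s>g$, we also run the $O(\log k\log g)$ approximation of [10] on the reduced instance and keep the cheaper solution. Its ratio there is $O(\log s\log g)=O(\sqrt s\log g)$. This proves our main result.

**Theorem 1** *There is a randomized algorithm for requirement cut on graphs that runs in expected polynomial time. On an instance with $g$ groups, $k$ terminals and slack $s$, it returns a feasible solution of expected cost*
$$O\Big(\sqrt{s\cdot\log g\cdot\log\min\{k,g\}}\Big)\cdot OPT .$$
*In particular, it is an $O(\sqrt s\log g)$ approximation algorithm.*

## 3 Integrality gaps

We now show that the dependence on the slack is linear for $(LP)$, and then bound how far it could be improved for $(SDP)$.

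### 3.1 The linear program

We extend the expander example for multicut [9]. Let $G$ be a 3-regular graph on $n$ vertices with unit costs, in which every set $U$ with $|U|\le n/2$ has $\Omega(|U|)$ outgoing edges. Take $n$ large and $2\le t\le\log_2n$. Let $D=\lfloor\frac12\log_2n\rfloor-2$, so that a ball of radius $D$ has at most $\sqrt n$ vertices.

Draw $g=n3^t$ independent uniform $t$-tuples of vertices. Keep those whose entries are pairwise at distance more than $D$, and make each a group with requirement 2. Duplicate groups so that there are exactly $g$.

Fix a set $U$ of at least $n/2$ vertices. A tuple is kept and lies in $U$ with probability at least $(1/2-t/\sqrt n)^t\ge3^{-t}$. So $U$ contains no group with probability at most $e^{-n}$. By a union bound, we can fix the groups so that every such $U$ contains one. Every feasible solution then leaves only components of size less than $n/2$, and so costs $\Omega(n)$.

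On the other hand, let $d(u,v)=\min\{1,\mathrm{dist}_G(u,v)/((t-1)D)\}$. Two vertices of a group are at distance at least $1/(t-1)$, so $d$ is feasible for $(LP)$. Its cost is $O(n/(t\log n))$. Since $n\le g\le n^3$, we obtain the following.

**Theorem 2** *For infinitely many $n$ and every $2\le t\le\log_2n$, there is an $n$-vertex Steiner multicut instance with $s=t$ and $n\le g\le n^3$ on which $(LP)$ has integrality gap $\Omega(s\log g)$.*

**Remark: The earlier analyses are tight.** For $t=\lfloor\log_2n\rfloor$ the gap is $\Omega(\log n\log g)$, which matches the upper bounds of [10, 13]. Theorem 1 gives $O(\log^{3/2}n)$ on all instances with these parameters.

### 3.2 The semidefinite program

In uniform sparsest cut we minimize the cost of a cut divided by the number of vertex pairs it separates. The Goemans–Linial relaxation minimizes $\sum_{uv}c_{uv}d_0(u,v)/\sum_{u<v}d_0(u,v)$ over metrics $d_0$ that are squared Euclidean distances.

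Let $G_0=(V_0,E_0)$ be a connected $N$-vertex instance on which this relaxation has gap at least $\gamma>4$. Let $u,v$ be independent uniform vertices of $G_0$. After scaling the costs and $d_0$, we have:

- every partition of $V_0$ cuts edges of cost at least $Pr[u,v\text{ are separated}]$;
- $E[d_0(u,v)]=1$, and $d_0$ has cost at most $1/\gamma$.

The first property follows by summing the bound for cuts over the cells. The next claim is the standard dichotomy from [3].

**Claim 3** *$Pr[d_0(u,v)>1/4]\ge1/2$.*

**Proof:** Otherwise some ball $B$ of radius $1/4$, with center $o$, contains at least half the vertices. The triangle inequality gives $E[d_0(u,o)]\ge1/2$, and hence $E[d_0(u,B)]\ge1/4$. For $\lambda\ge0$, the set $\{w:d_0(w,B)>\lambda\}$ contains a fraction $\alpha\le1/2$ of the vertices. So its cut costs at least $2\alpha(1-\alpha)\ge\alpha$. Integrating over $\lambda$ gives $1/\gamma\ge1/4$, a contradiction. ■

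Fix $j\ge20$. Let $G_1$ be the $j$-fold Cartesian power of $G_0$, with all edge costs divided by $N^{j-1}$. Put $d_1(u,v)=\frac1j\sum_{h=1}^jd_0(u_h,v_h)$, and call a pair *far* if $d_1(u,v)\ge1/32$.

A *random pair* of $G_1$ is drawn as follows. Choose $u$ uniformly, and obtain $v$ by resampling each coordinate independently with probability $1-1/e$.

**Lemma 6** *Suppose that a partition of $G_1$ cuts edges of cost at most $j/28$. Then a random pair is far and lies within one cell with probability at least $e^{-j/14}$.*

**Proof:** Work in $L^2$ of the uniform distribution on $V_0^j$. Let $A_h$ be the operator that averages over coordinate $h$, and let $\mathcal L=\sum_h(\mathrm{Id}-A_h)$. The transition operator from $u$ to $v$ is $e^{-\mathcal L}$. The indicators of the cells $P$ have total squared norm 1. So Jensen's inequality, applied in an eigenbasis of $\mathcal L$, gives
$$Pr[\text{same cell}]=\sum_P\langle1_P,e^{-\mathcal L}1_P\rangle\ge\exp\Big(-\sum_P\langle1_P,\mathcal L1_P\rangle\Big).$$

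The quantity $\sum_P\langle1_P,(\mathrm{Id}-A_h)1_P\rangle$ is the probability that resampling coordinate $h$ changes the cell. Apply the first property of $G_0$ to each of the $N^{j-1}$ lines in direction $h$. This bounds the probability by the cost of the cut edges in that direction. Hence $Pr[\text{same cell}]\ge e^{-j/28}$.

By Claim 3, each coordinate independently has $d_0(u_h,v_h)>1/4$ with probability more than $0.316$. The pair is far if at least $j/8$ coordinates do. By Hoeffding's inequality, this fails with probability at most $e^{-j/14}$. Finally, $e^{-j/28}-e^{-j/14}\ge e^{-j/14}$ for $j\ge20$. ■

**The instance.** Let $\tau=\max\{17,\lceil\ln N\rceil\}$. The graph consists of $2\tau$ disjoint copies of $G_1$, so $n=2\tau N^j$. To sample a group, choose $\tau$ of the copies uniformly and take a random pair in each. Keep the group if all its pairs are far, and give it requirement $\tau+1$.

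Draw $g=\lceil n^24^\tau e^{\tau j/14}\rceil$ samples, and replace the discarded ones by duplicates of kept ones. Then $s=\tau+1$ and $\log g=\Theta(\tau j)$. Every residual requirement is 1, so the algorithm has a single phase, with $\rho=1$.

**The optimum.** Fix a partition of cost less than $\tau j/28$. It has cost at most $j/28$ in at least $\tau$ of the copies. By Lemma 6, a sample is kept and has none of its pairs separated with probability at least $4^{-\tau}e^{-\tau j/14}$. So the probability that no sample does this is at most $e^{-n^2}$. There are at most $n^n$ partitions. Hence we can fix the groups so that $OPT\ge\tau j/28$.

**The SDP solution.** The Gaussian kernel is positive semidefinite, so there are unit vectors $\xi_u$ on $G_1$ with $\langle\xi_u,\xi_v\rangle=e^{-d_1(u,v)}$. The function $\|\xi_u-\xi_v\|^2=2(1-e^{-d_1(u,v)})$ is a metric. It has cost at most $2/\gamma$, and is at least $1/17$ on far pairs.

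Let $\eta=17/\tau$, and set $x_u=\sqrt{1-\eta}\,o+\sqrt\eta\,\xi_u$, where $o$ is a unit vector orthogonal to all $\xi_u$. Use mutually orthogonal spaces for the different copies. Then $d$ is a metric bounded by 2 within each copy and equals 2 between copies, so the triangle inequalities hold.

The $\tau$ vectors $w_z$ of a group are orthogonal, and each has length at least $1/\sqrt\tau$. Thus $y_z=w_z/(\sqrt\tau\|w_z\|)$ satisfies the remaining constraints. The solution costs at most $2\tau\cdot\eta\cdot2/\gamma=68/\gamma$. Comparing with $OPT$ gives the following.

**Theorem 3** *Suppose that the Goemans–Linial relaxation of uniform sparsest cut has gap at least $\gamma>4$ on some $N$-vertex instance. Then there are requirement cut instances with slack and group size $\Theta(\log N)$, and with $g$ arbitrarily large, on which $(SDP)$ has integrality gap $\Omega(\gamma\log g)$.*

**Remark: The exponent of $s$.** The preprint [14] gives uniform sparsest cut instances with $\gamma=\Omega(\sqrt{\log N}/(\log\log N)^3)$ for a sequence $N\to\infty$. With these, Theorem 3 gives a gap of $\Omega(\sqrt s\log g/\log^3s)$ for infinitely many $s$. Nothing else in this paper depends on [14].

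## 4 Conclusions

For slack up to $\Theta(\log g)$, the standard linear program for requirement cut loses a factor of order $s$ beyond the multicut ratio $\log g$. Semidefinite programming reduces this factor to $\sqrt s$. We do not know whether a polynomial dependence on $s$ in this range is necessary for every efficient algorithm. The construction in Section 3.2 suggests looking for a hardness reduction from uniform sparsest cut. It would also be of interest to make the rounding deterministic.
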